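# Isotonic regression after LASSO: a short proof by counting orderings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neykov (2019) bounded the in-sample error of LASSO followed by isotonic regression, with both steps run on the same data, in a sparse monotone single index model. We give a short, self-contained proof of that theorem. The original argument separates the noise from the ordering produced by the LASSO. We show that no separation is needed: $s$ covariates can order $n$ observations in at most $n^{2s}$ ways, and Gaussian concentration handles all of these orderings at an additive cost. We also give a short proof of the accompanying out-of-sample bound. It needs neither the restriction $s\log n\ll\sqrt n$ nor the conditioning on the range of the data, which answers two questions from that paper.

**Keywords and phrases:** Monotone single index models, isotonic regression, LASSO, linearly inducible orderings, Gaussian concentration.

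## 1. Introduction

A monotone single index model keeps the linear score of ordinary regression, but passes it through an unknown increasing link:

$$Y=f(X^\top\beta^*)+\varepsilon. \tag{1.1}$$

When $X\in\mathbb R^p$ is Gaussian and $\beta^*$ has only $s$ nonzero entries, the model can be fitted in two steps. The LASSO gives a direction $\bar\beta$, and isotonic regression of the responses on the scores $X_i^\top\bar\beta$ gives a link $\hat f$. Neykov [11] proved that this works even if both steps use the same observations.

The obstacle is that the order in which isotonic regression reads the responses depends on their noise. The sorted noise variables need not be independent, so fixed design risk bounds do not apply directly. We avoid this dependence by proving one bound for every order that the first step could produce.

### 1.1. Contributions

Our main contribution is a simpler proof of Theorem 3.3 of [11]. Informally, that theorem says that for an $L$-Lipschitz link, with high probability,

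$$\frac1n\sum_{i=1}^n\big[f(X_i^\top\beta^*)-\hat f(X_i^\top\bar\beta)\big]^2\lesssim\sigma^2\Big(\frac{\sigma+V}{n\sigma}\Big)^{2/3}+L^2\frac{s\log p}{n},$$

where $\sigma^2$ is the noise variance and $V$ is the increase of $f$ over the range of the fitted scores. The two proofs differ in three places.

- **Reuse of the data.** The proof in [11] replaces the procedure by an oracle version, identifies the part of the noise that this version sees, and resamples that part. The modified signal and noise are dependent, so an oracle inequality is rederived and the perturbation is controlled by the Hanson–Wright inequality. We replace this whole stage by a union bound (Proposition 3.5).
- **The isotonic rate.** The proof in [11] imports a localized Gaussian width theorem [3] and an entropy-based estimate of the width [6]. Our union bound needs only an expected error in a correctly specified model, which follows from Doob's inequality.
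- **The LASSO.** The proof in [11] imports a support theorem [12] and then develops coordinatewise tail bounds. We prove the support statement in a paragraph and obtain the error bound from second moments.

Beyond elementary facts, the new proof uses only Doob's inequality, Gaussian concentration, and the standard lower bound on the singular values of a Gaussian matrix. It assumes no result about the statistical behavior of the LASSO or of isotonic regression.

Our second contribution is a short proof of the prediction bound in Theorem 4.1 of [11], with a weaker hypothesis and a stronger conclusion.

### 1.2. Related work

We know of no proof of the theorem other than the one in [11]. Each tool below has a history, and what is new is their combination.

Cover [7] counted the orderings of a point set induced by linear functions. Balabdaoui, Durot and Jankowski [1] use these orderings to characterize least squares in the monotone single index model. The closest precedent for our approach is Lemma 4 of Dai, Song, Barber and Raskutti [8], which controls isotonic regression uniformly over sparse directions in order to analyze a different algorithm. There the logarithm of the number of orderings *multiplies* $n^{-2/3}$, so that bound does not yield the theorem of [11].

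An *additive* cost for searching over cones appears in unimodal regression [3] and in statistical seriation [10]. That the error of convex least squares concentrates because it is Lipschitz in the noise is used by van de Geer and Wainwright [16]. Lemma B.1 is Zhang's risk bound [19], and our proof of it is a short form of his martingale argument.

For the first step, the proportionality of linear least squares to $\beta^*$ goes back to Brillinger [5]; see [13] for the LASSO. Our support argument is the primal–dual witness method of Wainwright [18], adapted to single index models in [12], and shortened here by a crude bound on the residual. Inequality (B.5) is an instance of the fact that irrepresentability implies compatibility [15]. The formula used to exclude ties appears in [14]. The level set argument in Section 4 is the usual device for VC-major classes; see [2].

### 1.3. Notation

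We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$. Functions act on vectors entrywise. The $n\times p$ design matrix is $\mathbb X$, its $j$th column is $\mathbb X_j$, and $\mathbb X_J$ consists of the columns in $J$. The support of $\beta^*$ is $S$, and $s=|S|$. From here on, the constants in $\lesssim$ and $O(\cdot)$ are absolute.

For $v\in\mathbb R^n$ with distinct entries, $\Pi_v$ is the Euclidean projection onto the closed convex cone

$$\mathcal K(v)=\{u\in\mathbb R^n:\ u_i\le u_j\text{ whenever }v_i<v_j\}.$$

This map is 1-Lipschitz and depends only on the ordering of the entries of $v$. Finally, we put

$$\rho(V)=\sigma(1+V/\sigma)^{1/3}n^{1/6},\qquad\text{so that}\qquad\frac{\rho(V)^2}{n}=\sigma^2\Big(\frac{\sigma+V}{n\sigma}\Big)^{2/3}.$$

### 1.4. Organization

Section 2 describes the estimator. Section 3 states the in-sample theorem and its two ingredients. Section 4 treats a new observation, and Section 5 discusses the scope of the argument. Appendix A lists the standard tools, and Appendix B proves the results of Section 3.

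## 2. Background and methodology

The data $\mathcal D$ are $n$ independent copies $(X_i,Y_i)$ of (1.1), where $X\sim\mathcal N(0,\Sigma)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$, $p\ge2$ and $\|\Sigma^{1/2}\beta^*\|=1$. As in [11], the link $f$ is nondecreasing, nonconstant and $L$-Lipschitz. In vector form,

$$Z=\mathbb X\beta^*\sim\mathcal N(0,I_n),\qquad\mu=f(Z),\qquad\mathbf Y=\mu+\boldsymbol\varepsilon.$$

The estimator of [11] is the following.

- **Step I.** Let $\hat\beta$ be any minimizer of
$$Q(\beta)=\tfrac12\|\mathbf Y-\mathbb X\beta\|^2+n\lambda\|\beta\|_1.$$
Put $\bar\beta=\sqrt n\,\hat\beta/\|\mathbb X\hat\beta\|$, and let $T=\mathbb X\bar\beta$ be the vector of scores.
- **Step II.** Put $\hat\mu=\Pi_T\mathbf Y$. Define $\hat f(x)=\hat\mu_i$, where $T_i$ is the largest score not exceeding $x$, or the smallest score if all scores exceed $x$.

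We will show that tied scores have probability zero, so no rule for breaking them is needed.

The target of $\hat\beta$ is $\Upsilon\beta^*$, where

$$\Upsilon=\mathbb E[Y_1Z_1]=\mathbb E\big[Z_1(f(Z_1)-f(0))\big]\in(0,L].$$

The bounds hold because $z(f(z)-f(0))$ is continuous, lies in $[0,Lz^2]$, and is not identically zero.

## 3. In-sample prediction

For $j\notin S$ let $a_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$, and let $\Sigma_{S^c|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$. Our assumptions are those of [11], except that we need no upper bound on the eigenvalues of $\Sigma_{SS}$.

**Assumption 3.1.** *There are constants $\kappa,\lambda_{\min},\Omega>0$ such that $\Sigma_{SS}\succeq\lambda_{\min}I$ and, for all $j\notin S$,*

$$\|a_j\|_1\le1-\kappa,\qquad(\Sigma_{S^c|S})_{jj}\le\Omega.$$

**Assumption 3.2.** *There is a constant $M$ such that $\mathbb EY^4\le M^4$.*

Throughout, we take $\lambda=C\sqrt{\log p/n}$ for a constant $C\ge3M\sqrt\Omega/\kappa$, and set

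$$K_0=4\big(10M^2+C^2/\lambda_{\min}\big)^{1/2},\qquad K=(2K_0/\Upsilon+2)^2.$$

Since $\sigma\le M$ and $\Upsilon\le\min(L,M)$, we have

$$K\ge640,\qquad640\,\sigma^2\le KL^2. \tag{3.1}$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, with $s\le n/64$ and $n\ge2Ks\log p$. Put $V=f(\max_iT_i)-f(\min_iT_i)$. With probability at least $1-G$, the estimator is well defined and*

$$\frac1n\sum_{i=1}^n\big[f(X_i^\top\beta^*)-\hat f(X_i^\top\bar\beta)\big]^2\le334\,\sigma^2\Big(\frac{\sigma+V}{n\sigma}\Big)^{2/3}+25KL^2\,\frac{s\log p}{n}. \tag{3.2}$$

*Here $G=O(1/\log p+1/n)$. Moreover, $G=O(1/\log n)$ uniformly in $s$ and $p$ once $n$ exceeds a threshold depending only on $K$ and $L/\sigma$.*

We write $\mathcal R$ for the right side of (3.2).

**Remark 3.4.** This contains Theorem 3.3 of [11]. The bound there has an additional nonnegative term, a multiple of $(s+\sigma^2\log p)/n$. Its coefficient of $L^2s\log p/n$ depends, as ours does, on $C$, $\lambda_{\min}$, $\Upsilon$ and the moments of $Y$. The failure probability in the original proof includes terms $1/\log p$ and $e^{-cs}$. Ours tends to zero even if $s$ and $p$ stay bounded.

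The theorem follows from two independent statements. The first deals with the reuse of the data and does not involve the LASSO.

**Proposition 3.5.** *Fix $\mu\in\mathbb R^n$ and a linear subspace $E\subseteq\mathbb R^n$ of dimension at most $d$, where $d\ge1$. Let $\mathbf Y=\mu+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. With probability at least $1-1/n$, for all $v\in E$ with distinct entries and all $u\in\mathcal K(v)$,*

$$\|\Pi_v\mathbf Y-\mu\|\le2\|u-\mu\|+9\rho(\operatorname{osc}u)+\sigma\sqrt{6d\log n}. \tag{3.3}$$

The second says that $T$ lies in a small subspace and is close to $Z$. Only the case $J=S$ is needed when $p\to\infty$.

**Proposition 3.6.** *Under Assumptions 3.1 and 3.2, each of the following holds simultaneously for all minimizers $\hat\beta$.*

*(a) Almost surely, $\mathbb X\hat\beta$ is zero or has distinct entries.*

*(b) With probability at least $1-2/p-1/n$, we have $\operatorname{supp}\hat\beta\subseteq S$.*

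*(c) Fix $\tau>0$ and a set $J\supseteq S$ of size $d\le n/64$. Put $D=s\log p+d\tau$, and suppose $KD\le n$. With probability at least $1-2/\tau-e^{-n/15}$, if $\operatorname{supp}\hat\beta\subseteq J$ then $\mathbb X\hat\beta\ne0$ and*

$$\tfrac12\sqrt n\,\|\Sigma^{1/2}(\bar\beta-\beta^*)\|\le\|T-Z\|\le\sqrt{KD}. \tag{3.4}$$

The freedom to choose $u$ in (3.3) also gives Corollary 3.6 of [11], without the sup-norm estimate used there.

**Corollary 3.7.** *Theorem 3.3 remains true with $V$ replaced by $4L\sqrt{\log n}$.*

## 4. Prediction

Let $X\sim\mathcal N(0,\Sigma)$ be independent of the data. Theorem 4.1 of [11] assumes $s\log n\ll\sqrt n$. It bounds the mean absolute prediction error, conditional on $X^\top\bar\beta\in[\min_iT_i,\max_iT_i]$, by a multiple of $V/\sqrt n+\mathcal R^{1/2}$. Section 6 of [11] asks whether the assumption and the conditioning can be removed. Both can.

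**Theorem 4.1.** *Assume the conditions of Theorem 3.3, and let $n$ exceed a threshold depending only on $K$ and $L/\sigma$. With probability $1-O(1/\log n)$,*

$$\mathbb E_{X|\mathcal D}\big|\hat f(X^\top\bar\beta)-f(X^\top\beta^*)\big|\lesssim\mathcal R^{1/2}. \tag{4.1}$$

*On the same event, the bound also holds conditionally on $X^\top\bar\beta\in[\min_iT_i,\max_iT_i]$.*

*Proof of Theorem 4.1.* In Proposition 3.6 take $(J,\tau)=(S,\log p)$ if $p>n^{1/4}$, and $(J,\tau)=([p],\log n)$ otherwise. With probability $1-O(1/\log n)$, the vector $\bar\beta$ is supported in $J$, and (3.2) and (3.4) hold. In both cases $D+d\log n\lesssim s\log p+n^{1/4}\log n$. Since $n\mathcal R\ge\sigma^2n^{1/3}+KL^2s\log p$, (3.1) shows that for large $n$

$$(L+\sigma)^2\big(D+d\log n+\log^2n\big)\lesssim n\mathcal R. \tag{4.2}$$

Put $H=2(L+\sigma)\sqrt{\log n}$, and let $g$ be $f$ with its values clipped to $I=[f(0)-H,f(0)+H]$. With probability at least $1-4/n$, all $|Z_i|$ and $|\varepsilon_i|/\sigma$ are at most $2\sqrt{\log n}$. Then $g(Z)=\mu$ and every $Y_i$ lies in $I$. So does every value of $\hat f$, because an isotonic fit lies between the smallest and largest response.

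Since $\hat f$ and $g$ are nondecreasing, the symmetric difference $I_y=\{\hat f>y\}\,\triangle\,\{g>y\}$ is an interval, and

$$|\hat f(x)-g(x)|=\int_I\mathbb 1\{x\in I_y\}\,dy.$$

Apply Lemma A.3 to the coordinates in $J$, and integrate over $y$. With probability at least $1-1/n$ this gives

$$\mathbb E_{X|\mathcal D}\big|\hat f(X^\top\bar\beta)-g(X^\top\bar\beta)\big|\le\frac1n\sum_{i=1}^n|\hat\mu_i-g(T_i)|+2H\Delta,\qquad\Delta\lesssim\sqrt{\frac{d+\log n}{n}}.$$

The average on the right is at most $(\|\hat\mu-\mu\|+L\|T-Z\|)/\sqrt n\le\mathcal R^{1/2}+L\sqrt{KD/n}$. Also,

$$\mathbb E_{X|\mathcal D}\big|g(X^\top\bar\beta)-g(X^\top\beta^*)\big|\le L\|\Sigma^{1/2}(\bar\beta-\beta^*)\|\le2L\sqrt{KD/n},$$

$$\mathbb E\big|g(X^\top\beta^*)-f(X^\top\beta^*)\big|\le L\,\mathbb E\big(|Z_1|-2\sqrt{\log n}\big)_+\le L/n^2.$$

Adding the three bounds and using (4.2) proves (4.1).

Finally, $d\lesssim n/\log n$ in both cases, so $\Delta\le1/2$ for large $n$. The interval $[\min_iT_i,\max_iT_i]$ contains every score, and hence contains $X^\top\bar\beta$ with probability at least $1-\Delta\ge1/2$. Conditioning on this event at most doubles the expectation. ∎

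## 5. Discussion

The analysis of Step II uses nothing about how the direction was computed. For any fixed design, the $k$-sparse vectors $b$ induce at most $(pn^2)^k$ strict orderings. The proof of Proposition 3.5 therefore gives (3.3) for all such $v=\mathbb Xb$ with distinct entries, with last term $\sigma\sqrt{2k\log(pn^3)}$. Thus any sparse and accurate first step can be followed by isotonic regression on the same data.

Assumption 3.1 enters only through Proposition 3.6. We have not removed it for the LASSO itself, and we have not treated the squared out-of-sample error.

## Appendix A: Auxiliary results

We use Doob's inequality $\mathbb E\max_{k\le m}N_k^2\le4\,\mathbb EN_m^2$ for a square integrable martingale $(N_k)$, together with the following standard results.

**Lemma A.1** ([4, Theorem 5.6]). *If $F:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, then for $x>0$,*

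$$\mathbb P\big(F(\boldsymbol\varepsilon)>\mathbb EF(\boldsymbol\varepsilon)+\sigma x\big)\le e^{-x^2/2}.$$

**Lemma A.2** ([9, Theorem II.13]). *For $r\le n$ and $x>0$, the smallest singular value of an $n\times r$ matrix of independent standard normal entries is at least $\sqrt n-\sqrt r-x$ with probability at least $1-e^{-x^2/2}$.*

The last lemma is needed only in Section 4.

**Lemma A.3.** *Let $U,U_1,\dots,U_n$ be i.i.d. in $\mathbb R^d$. With probability at least $1-1/n$,*

$$\Delta:=\sup_{b\in\mathbb R^d,\ I\text{ an interval}}\Big|\frac1n\sum_{i=1}^n\mathbb 1\{b^\top U_i\in I\}-\mathbb P(b^\top U\in I)\Big|\lesssim\sqrt{\frac{d+\log n}{n}}.$$

Indeed, each of these sets is a difference of nested half-spaces, and half-spaces have VC dimension $d+1$. Hence $\mathbb E\Delta\lesssim\sqrt{d/n}$ by [17, Theorem 8.3.23]. The bounded differences inequality [4, Theorem 6.2] gives $\mathbb P(\Delta>\mathbb E\Delta+x)\le e^{-2nx^2}$.

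## Appendix B: In-sample prediction proofs

*Proof of Theorem 3.3.* Let $J$, $d$, $\tau$ and $D$ be as in Proposition 3.6(c). Conditionally on $\mathbb X$, apply Proposition 3.5 to the column space of $\mathbb X_J$. Work on the resulting event and on the events of Proposition 3.6(a) and (c).

If $\operatorname{supp}\hat\beta\subseteq J$, we may take $v=T$ and $u=f(T)$ in (3.3). Then $\operatorname{osc}u=V$ and $\|u-\mu\|\le L\|T-Z\|\le L\sqrt{KD}$, so

$$\|\hat\mu-\mu\|^2\le243\rho(V)^2+12KL^2D+18\sigma^2d\log n. \tag{B.1}$$

Choose $(J,\tau)=(S,\log p)$, so that $D=2s\log p$. Proposition 3.6(b) supplies the support condition, and the total failure probability is $O(1/\log p+1/n)$. Either $\log n\le4\log p$, or $s\le p\le n^{1/4}$. Therefore

$$s\log n\le4s\log p+n^{1/4}\log n\le4s\log p+5n^{1/3}.$$

By (3.1) and $\sigma^2n^{1/3}\le\rho(V)^2$, the last term of (B.1) is at most $KL^2s\log p+90\rho(V)^2$. This proves (3.2).

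For $p>n^{1/4}$ the failure probability is already $O(1/\log n)$. For $p\le n^{1/4}$, choose instead $(J,\tau)=([p],\log n)$. The support condition is now automatic, and $D\le2n^{1/4}\log n$. For large $n$, Proposition 3.6(c) applies and $12KL^2D\le\sigma^2n^{1/3}$. The right side of (B.1) is then at most $(243+1+90)\rho(V)^2$, and the failure probability is again $O(1/\log n)$. ∎

*Proof of Proposition 3.5.* We use the following bound for a single fixed ordering, which is proved below.

**Lemma B.1** (Zhang [19]). *For fixed $v$ with distinct entries and fixed $u\in\mathcal K(v)$,*

$$\mathbb E\|\Pi_v(u+\boldsymbol\varepsilon)-u\|\le9\rho(\operatorname{osc}u).$$

The ordering of $v\in E$ is constant on each region cut out of $E$ by the $N=\binom n2$ hyperplanes $\{v_i=v_j\}$. There are at most $(N+1)^d\le n^{2d}$ regions. This follows by induction: the last hyperplane adds at most as many regions as the others cut out inside it, and $N^d+N^{d-1}\le(N+1)^d$.

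Consequently there are at most $n^{2d}$ different functions

$$F_v(\boldsymbol\varepsilon)=\|\Pi_v(\mu+\boldsymbol\varepsilon)-\mu\|,$$

and each is 1-Lipschitz. By Lemma A.1, with probability at least $1-n^{2d}n^{-3d}\ge1-1/n$, they all satisfy

$$F_v(\boldsymbol\varepsilon)\le\mathbb EF_v+\sigma\sqrt{6d\log n}.$$

For every fixed $v$ and $u\in\mathcal K(v)$, the Lipschitz property of $\Pi_v$ and Lemma B.1 give

$$\mathbb EF_v\le2\|u-\mu\|+\mathbb E\|\Pi_v(u+\boldsymbol\varepsilon)-u\|\le2\|u-\mu\|+9\rho(\operatorname{osc}u).$$

This last inequality is deterministic, so it needs no union bound over $u$. The two inequalities together give (3.3). ∎

*Proof of Lemma B.1.* Relabel so that $v_1<\dots<v_n$. Write $y=u+\boldsymbol\varepsilon$, $\hat u=\Pi_vy$ and $V=u_n-u_1$. A bar denotes an average over a range of indices.

Fix $i\le b$, and let $a$ be the first index with $\hat u_a=\hat u_i$. Lowering $\hat u_a,\dots,\hat u_b$ by a small common amount preserves monotonicity. Optimality therefore gives $\sum_{j=a}^b(y_j-\hat u_j)\ge0$, and hence

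$$\hat u_i\le\bar y_{a:b}\le u_b+\max_{k\le i}|\bar\varepsilon_{k:b}|. \tag{B.2}$$

By exchangeability, $(\bar\varepsilon_{k:b})_{k=1}^i$ is a martingale. By Doob's inequality, the maximum in (B.2) has $L^2$ norm at most $2\sigma/\sqrt{b-i+1}$.

Let $m_i$ be the largest $m\in[n-i+1]$ with $u_{i+m-1}-u_i\le\sigma/\sqrt m$. Taking $b=i+m_i-1$ gives

$$\mathbb E(\hat u_i-u_i)_+^2\le9\sigma^2/m_i.$$

If $m_i\le m$, then $i>n-m$ or $u_{i+m}-u_i>\sigma/\sqrt{m+1}$. Since $\sum_{i\le n-m}(u_{i+m}-u_i)\le mV$,

$$\#\{i:m_i\le m\}\le m+m\sqrt{m+1}\,V/\sigma\le\sqrt2\,(1+V/\sigma)\,m^{3/2}.$$

When $m$ is the $k$th smallest of the $m_i$, the left side is at least $k$. Thus

$$\sum_{i=1}^n\frac1{m_i}\le2^{1/3}(1+V/\sigma)^{2/3}\sum_{k=1}^nk^{-2/3}\le4(1+V/\sigma)^{2/3}n^{1/3}.$$

Reversing the indices and changing signs gives the same bound for the negative parts. So $\mathbb E\|\hat u-u\|^2\le72\rho(V)^2$, which implies the lemma. ∎

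*Proof of Proposition 3.6.* **(a)** Almost surely, every column of $\mathbb X$ is zero or has distinct entries. Condition on such a design. If $\hat\beta$ has support $A$ and sign vector $z$ on $A$, optimality gives $\mathbb X_A^\top(\mathbf Y-\mathbb X\hat\beta)=n\lambda z$. Hence

$$\mathbb X\hat\beta=P_A\mathbf Y-n\lambda(\mathbb X_A^\top)^+z,$$

where $P_A$ projects onto the column space of $\mathbb X_A$ and $+$ denotes the pseudoinverse. Now fix $(A,z)$ with $\mathbb X_A\ne0$, and fix $i\ne j$. Then $P_A(e_i-e_j)\ne0$, so entries $i$ and $j$ of the right side differ by a nondegenerate Gaussian variable. There are finitely many choices of $(A,z,i,j)$, which proves (a).

**(b)** Let $\tilde\beta$ minimize $Q$ among vectors supported in $S$, and put $r=\mathbf Y-\mathbb X\tilde\beta$. The optimality conditions and $Q(\tilde\beta)\le Q(0)$ give

$$\|\mathbb X_S^\top r\|_\infty\le n\lambda,\qquad r^\top\mathbb X\tilde\beta=n\lambda\|\tilde\beta\|_1,\qquad\|r\|\le\|\mathbf Y\|.$$

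For $j\notin S$, write $\mathbb X_j=\mathbb X_Sa_j+W_j$. The entries of $W_j$ are i.i.d. centered normal with variance at most $\Omega$. Also, $W_j$ is independent of $(\mathbb X_S,\mathbf Y)$, which determines $r$. By Chebyshev's inequality, $\|\mathbf Y\|^2\le2nM^2$ with probability at least $1-1/n$, and on this event

$$\mathbb P\big(|W_j^\top r|\ge\kappa n\lambda\ \big|\ \mathbb X_S,\mathbf Y\big)\le2\exp\Big(-\frac{\kappa^2C^2\log p}{4\Omega M^2}\Big)\le\frac2{p^2}.$$

Since $|a_j^\top\mathbb X_S^\top r|\le(1-\kappa)n\lambda$, we have $|\mathbb X_j^\top r|<n\lambda$ for all $j\notin S$, with probability at least $1-1/n-2/p$. Expanding the square in $Q$ shows that for every $\beta$,

$$Q(\beta)-Q(\tilde\beta)\ge n\lambda\|\beta\|_1-r^\top\mathbb X\beta\ge\sum_{j\notin S}\big(n\lambda-|\mathbb X_j^\top r|\big)|\beta_j|.$$

The right side is positive unless $\beta$ is supported in $S$.

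**(c)** Write $\mathbb X_J=\Gamma B$, where $B^\top B=\Sigma_{JJ}$ and $\Gamma$ is a standard Gaussian matrix with $\operatorname{rank}\Sigma_{JJ}\le d$ columns and rows $\Gamma_i^\top$. Then $Z=\Gamma\theta$ for the unit vector $\theta=B\beta_J^*$.

Put $w=\mathbf Y-\Upsilon Z$. The i.i.d. vectors $w_i\Gamma_i$ are centered, because $\mathbb E[w_iZ_i]=0$ and $\Gamma_i-Z_i\theta$ is centered and independent of $w_i$. Since $(\mathbb Ew_1^4)^{1/4}\le(1+3^{1/4})M$ and $\mathbb E\|\Gamma_1\|^4\le3d^2$,

$$\mathbb E\|\Gamma^\top w\|^2=n\,\mathbb E\big[w_1^2\|\Gamma_1\|^2\big]\le10M^2nd.$$

Also $\mathbb E(\|Z\|-\sqrt n)^2\le\mathbb E(\|Z\|^2-n)^2/n=2$. Apply Markov's inequality to these two moments, and Lemma A.2 with $x=3\sqrt n/8$. With probability at least $1-2/\tau-e^{-n/15}$,

$$\|\Gamma^\top w\|\le M\sqrt{10nd\tau},\qquad\big|\|Z\|-\sqrt n\big|\le\sqrt{2\tau}, \tag{B.3}$$

$$\|\Sigma^{1/2}b\|\le2\|\mathbb Xb\|/\sqrt n\quad\text{for all }b\text{ supported in }J. \tag{B.4}$$

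Suppose that $\hat\beta$ is supported in $J$. Put $h=\hat\beta-\Upsilon\beta^*$ and $h'=h_S+\sum_{j\notin S}h_ja_j$. The decomposition used in (b) gives $\|\Sigma^{1/2}h\|^2\ge h'^\top\Sigma_{SS}h'\ge\lambda_{\min}\|h'\|^2$. As $\|a_j\|_1\le1$,

$$\|h_S\|_1-\|h_{S^c}\|_1\le\|h'\|_1\le\sqrt{s/\lambda_{\min}}\;\|\Sigma^{1/2}h\|. \tag{B.5}$$

The inequality $Q(\hat\beta)\le Q(\Upsilon\beta^*)$ now yields

$$\tfrac12\|\mathbb Xh\|^2\le w^\top\mathbb Xh+n\lambda\big(\|h_S\|_1-\|h_{S^c}\|_1\big)\le\Big(\|\Gamma^\top w\|+n\lambda\sqrt{s/\lambda_{\min}}\Big)\|\Sigma^{1/2}h\|.$$

By (B.3), (B.4) and the Cauchy–Schwarz inequality, $\|\mathbb Xh\|\le K_0\sqrt D$.

It remains to normalize. The vector $q=\mathbb X\hat\beta/\Upsilon$ satisfies $\|q-Z\|\le K_0\sqrt D/\Upsilon$, so by (B.3),

$$\big|\|q\|-\sqrt n\big|\le(K_0/\Upsilon+\sqrt2)\sqrt D<\sqrt{KD}\le\sqrt n.$$

Thus $q\ne0$ and $T=\sqrt n\,q/\|q\|$. It follows that

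$$\|T-Z\|\le\big|\sqrt n-\|q\|\big|+\|q-Z\|\le\sqrt{KD}.$$

The other inequality in (3.4) is (B.4) with $b=\bar\beta-\beta^*$. ∎

*Proof of Corollary 3.7.* In the proof of Theorem 3.3, take $u$ to be $f(T)$ with its entries clipped to $[\min_i\mu_i,\max_i\mu_i]$. This keeps $u$ in $\mathcal K(T)$ and does not increase $\|u-\mu\|$. With probability at least $1-2/n$, we have $\operatorname{osc}u\le L\operatorname{osc}Z\le4L\sqrt{\log n}$. The rest of the proof is unchanged. ∎
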